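\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathbf H}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{frontmatter}

\title{Minimax control and approximate controllability of $\psi$-Hilfer fractional differential inclusions with an unknown kernel $\psi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\psi$-Hilfer derivative unifies many fractional derivatives, but the controls constructed for it depend on $\psi$. We ask how well one control can serve an arbitrary compact family of increasing $C^r$ kernels whose terminal rates $\psi'(b)$ lie in $[\theta_0,\theta_1]$. We treat semilinear inclusions of order $0<\alpha\le1$ with a compact semigroup, an invertible generator and a bounded, lower semicontinuous, convex-valued nonlinearity. The initial state is one that can be held at rest, and is zero unless the derivative is of Caputo type. Suppose that $\theta_0<\theta_1$, the control operator has dense range, and the root vectors of the adjoint generator are complete. Then the least relative error that can be guaranteed is exactly $2\rho^N/(1+\rho^{2N})$. Here $\rho\in(0,1)$ is explicit, and $N$ is the smaller of $1+\lfloor(r-1)/\alpha\rfloor$ and the denominator of $\alpha$. Thus approximate controllability without knowledge of $\psi$ holds if and only if $\alpha$ is irrational and $r=\infty$. We also find the exact error for finitely many smooth actuators when $\theta_0<\theta_1$, and for one smooth actuator when $\theta_0=\theta_1$. For subdiffusion, we show that a localized control can guarantee no improvement outside its control region.
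\end{abstract}
\end{frontmatter}

\section{Introduction}

This article concerns the inclusion
\begin{equation}\label{incl}
\begin{cases}
{}^{H}D^{\alpha,\beta;\psi}_{a+}q(t)\in Aq(t)+F(t,q(t))+Bu(t),\quad t\in(a,b],\\
(I^{1-\gamma;\psi}_{a+}q)(a)=x_0,
\end{cases}
\end{equation}
when the controller does not know the kernel $\psi$. Here $0<\alpha\le1$, $0\le\beta\le1$ and $\gamma=\alpha+\beta(1-\alpha)$. The operator $A$ generates a $C_0$ semigroup on a real separable Banach space $X$. The operator $B$ is bounded from a real Banach space $Y$ to $X$, and controls belong to $L^\infty([a,b],Y)$.

Fix $r\in\{1,2,\dots,\infty\}$ and $\Theta=[\theta_0,\theta_1]\subset(0,\infty)$. An \emph{admissible family} is a nonempty compact set $\K\subset C^r([a,b])$ whose elements satisfy
\[
\psi'>0\ \text{on }[a,b],\qquad \psi'(b)\in\Theta .
\]
The control may depend on $\K$, but not on the element of $\K$ that governs the system. Let $L_\psi u$ denote the state at time $b$ when $F=\{0\}$ and $x_0=0$. We study three problems.

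\medskip\noindent
\textbf{Problem I:} For $x\in X$, compute the supremum over admissible families of
\begin{equation}\label{J}
J(\K,x)=\inf_u\ \sup_{\psi\in\K}\norm{L_\psi u-x}.
\end{equation}
\textbf{Problem II:} Decide whether $J(\K,x)$ can be positive for families arbitrarily close to one given kernel.

\medskip\noindent
\textbf{Problem III:} Let $\mathrm{Sol}(\psi,u)$ be the set of mild solutions of \eqref{incl}. Compute
\begin{equation}\label{E}
\E(x_0,x_1)=\sup_{\K}\ \inf_u\ \sup_{\psi\in\K}\ \inf_{q\in \mathrm{Sol}(\psi,u)}\norm{q(b)-x_1}.
\end{equation}
The equality $\E(x_0,x_1)=0$ means that, for every admissible family, one control steers all its members as close to $x_1$ as we wish.

\medskip
Our starting point is the article of Kumbhakar and Pandey \cite{KP}. They study approximate controllability of \eqref{incl} in reflexive spaces for $\alpha>\frac12$, using the resolvent method of Mahmudov \cite{Mah}. Their reason for using the derivative of Sousa and Oliveira \cite{SO} is to treat all the particular fractional derivatives together. Their control, however, contains the factor $\psi'(t)(\psi(b)-\psi(t))^{\alpha-1}$, so each derivative needs its own control. Moreover, one known kernel can be removed by the substitution $\tau=\psi(t)$ \cite[\S18.2]{SKM}. No substitution removes a whole family. Problem III asks whether the unification extends to the control itself.

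For a known derivative, approximate controllability was studied in \cite{FY,AKW}, and obstructions to null controllability were found in \cite{LZ,CEM}. Inclusions with memory in Banach spaces are treated in the recent article \cite{JAM}. Steering many systems by one control is the subject of ensemble control \cite{LK,ABS,DS}. From that field we take the idea of reducing the problem to polynomial approximation in a parameter. In our problem the unknown parameter is a function. Irrational orders play a role in inverse source problems, in the work of Janno and Kian \cite{JK} and of Cheng, Jin, Kian and Li \cite{CJKL}. As there, irrationality serves to separate fractional powers from integer powers. We know of no earlier result on Problems I--III.

To describe the answer, let $d$ be the denominator of $\alpha$ in lowest terms, with $d=\infty$ for irrational $\alpha$. Put
\begin{equation}\label{N}
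N=\min\Big\{d,\ 1+\Big\lfloor\frac{r-1}{\alpha}\Big\rfloor\Big\},\quad
\rho=\frac{\theta_1^{\alpha/2}-\theta_0^{\alpha/2}}{\theta_1^{\alpha/2}+\theta_0^{\alpha/2}},\quad
c_N=\frac{2\rho^N}{1+\rho^{2N}},
\end{equation}
where $\lfloor\infty\rfloor=\infty$ and $c_\infty=0$. Suppose that:
\begin{itemize}
\item the semigroup is compact, $A$ is invertible, and the root vectors of $A^*$ are complete;
\item $B$ has dense range and $\theta_0<\theta_1$;
\item $F$ is bounded, measurable and lower semicontinuous, with closed convex values;
\item $x_0$ can be held at rest, and $x_0=0$ unless $\gamma=1$.
\end{itemize}
Section 3 states these conditions precisely. Theorem \ref{main} then gives
\begin{equation}\label{formula}
\E(x_0,x_1)=c_N\norm{x_1-x_0}.
\end{equation}
The constant does not depend on $A$, $B$, $F$ or $b-a$. For smooth kernels and $\Theta=[1,4]$, it equals $3/5$ when $\alpha=1$, equals $1/17$ when $\alpha=\frac12$, and vanishes when $\alpha=1/\sqrt2$. So an irrational order allows an open-loop control to overcome an unknown smooth distortion of time, which is impossible for a first-order equation.

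The proof has to meet three difficulties.
\begin{itemize}
\item[(1)] A control acting near $b$ feels every derivative of $\psi$ at $b$. We construct pulses that feel only $\psi'(b)$. There is one such pulse for each of the first $N$ powers of $\psi'(b)^\alpha$.
\item[(2)] Controls may be arbitrarily large, so an asymptotic relation between the responses of different kernels gives no lower bound. We construct kernels whose responses satisfy an exact linear relation.
\item[(3)] The usual fixed point argument produces a control that depends on the solution, and hence on $\psi$. We instead concentrate the steering in a short final interval, an idea used by Bashirov and Ghahramanlou \cite{BG}. No duality mapping is needed.
\end{itemize}

Sections 2 and 3 contain preliminaries and hypotheses. Section 4 treats Problems I and II, and Section 5 treats Problem III. Section 6 applies the results to a diffusion inclusion.

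\section{Preliminaries}

We write $\Psi(t,s)=\psi(t)-\psi(s)$ and $D(A^\infty)=\bigcap_kD(A^k)$. The latter space is dense in $X$.

\begin{definition}[\cite{SO}]
For $\sigma>0$ let
\[
I^{\sigma;\psi}_{a+}f(t)=\frac1{\Gamma(\sigma)}\int_a^t\psi'(s)\Psi(t,s)^{\sigma-1}f(s)\,ds,
\]
and let $I^{0;\psi}_{a+}$ be the identity. The $\psi$-Hilfer derivative of order $\alpha$ and type $\beta$ is
\[
{}^HD^{\alpha,\beta;\psi}_{a+}=I^{\gamma-\alpha;\psi}_{a+}\,\frac1{\psi'}\frac d{dt}\,I^{1-\gamma;\psi}_{a+}.
\]
\end{definition}

Let $T(t)$ be the semigroup generated by $A$. For $\alpha<1$, let $M_\alpha$ be the Wright probability density. It decays faster than every exponential, and its $k$-th moment is $k!/\Gamma(\alpha k+1)$ \cite{GKMR}. Put
\[
\Pi(z)=\int_0^\infty\alpha\vartheta M_\alpha(\vartheta)T(z\vartheta)\,d\vartheta,\qquad
S_\alpha(t)=\int_0^\infty M_\alpha(\vartheta)T(t^\alpha\vartheta)\,d\vartheta .
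\]
For $\alpha=1$, put $\Pi=S_1=T$. In both cases define
\[
K_\alpha(t)=t^{\alpha-1}\Pi(t^\alpha),\qquad H(z)=\frac1\alpha\int_0^z\Pi(z')\,dz'.
\]
Differentiation, in the strong sense, gives
\begin{equation}\label{SH}
\frac d{dt}H(t^\alpha)=K_\alpha(t),\qquad S_\alpha(t)x=x+H(t^\alpha)Ax\quad(x\in D(A)).
\end{equation}
For $y\in D(A^\infty)$, the functions $\Pi(z)y$ and $H(z)y$ are smooth on $[0,\infty)$. By the moment formula, their formal Taylor series at $0$ are
\begin{equation}\label{taylor}
\Pi(z)y\sim\sum_{k\ge1}\frac{z^{k-1}A^{k-1}y}{\Gamma(\alpha k)},\qquad
H(z)y\sim\sum_{k\ge1}\frac{z^kA^{k-1}y}{\Gamma(\alpha k+1)}.
\end{equation}
Set
\[
(Q_\psi f)(t)=\int_a^t\psi'(s)K_\alpha(\Psi(t,s))f(s)\,ds .
\]
We always assume that $\gamma=1$ or $x_0=0$. The notion of mild solution in \cite{GT,KP} then takes the following form.

\begin{definition}
A function $q\in C([a,b],X)$ is a mild solution of \eqref{incl} if there is a measurable $f$ such that $f(t)\in F(t,q(t))$ a.e.\ and
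\begin{equation}\label{mild}
q(t)=S_\alpha(\Psi(t,a))x_0+Q_\psi(f+Bu)(t),\qquad t\in[a,b].
\end{equation}
\end{definition}

On an admissible family, $\psi'$ is uniformly bounded above and away from zero. Hence
\begin{equation}\label{bound}
\norm{\psi'(s)K_\alpha(\Psi(t,s))}\le C_\K(t-s)^{\alpha-1},\qquad\psi\in\K .
\end{equation}
With $\varphi(s)=\Psi(b,b-s)$, formula \eqref{SH} gives
\begin{equation}\label{L}
L_\psi u=(Q_\psi Bu)(b)=\int_0^{b-a}\Big[\frac d{ds}H(\varphi(s)^\alpha)\Big]Bu(b-s)\,ds .
\end{equation}

We use the fixed point theorem of Schauder, the measurable selection theorem of Aumann, and the following two classical results.

\begin{theorem}[Michael \cite{Mic}]
A lower semicontinuous multimap from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection.
\end{theorem}

\begin{theorem}[Chebyshev; see \cite{Riv}]\label{cheb}
Let $\theta_0<\theta_1$ and $n\ge1$. Among real polynomials $P$ of degree at most $n$ with $P(0)=1$, the least value of $\max_{\theta\in\Theta}|P(\theta^\alpha)|$ is $2\rho^n/(1+\rho^{2n})$.
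\end{theorem}

A smooth function on $[0,1]$ is called \emph{flat} if it vanishes at $0$ together with all its derivatives.

\begin{lemma}\label{flat}
\begin{itemize}
\item[(1)] For $\kappa>0$, the maps $f\mapsto f(z^\kappa)$ and $f\mapsto f(z)/z$ preserve flat functions and are continuous on them in the $C^\infty$ topology.
\item[(2)] Let $d<\infty$, $f\in C^\infty([0,1])$ and $f(0)=0$. Then $f(z)=\sum_{k=1}^dz^kf_k(z^d)$ with $f_k\in C^\infty([-1,1])$ and $f_k(0)=f^{(k)}(0)/k!$.
\end{itemize}
\end{lemma}
\begin{proof}
A flat function satisfies $|f^{(i)}(z)|\le\norm{f}_{C^{i+j}}z^j$ for all $i,j$. This and the chain and product rules prove (1).

For (2), let $\sum a_iz^i$ be the Taylor series of $f$. By Borel's theorem, choose a smooth $f_k$ with Taylor series $\sum_ia_{k+id}y^i$. The difference $g(z)=f(z)-\sum_kz^kf_k(z^d)$ is flat. By (1), so is $y^{-1/d}g(y^{1/d})$. Extend this function by zero to $y<0$ and add it to $f_1$.
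\end{proof}

\section{Hypotheses}

The following conditions are in force throughout.
\begin{itemize}
\item[(T)] The operator $T(t)$ is compact for $t>0$, and $A$ has a bounded inverse.
\item[(I)] Either $\gamma=1$ (Caputo type) or $x_0=0$.
\item[(F1)] The multimap $F:[a,b]\times X\multimap X$ is graph measurable.
\item[(F2)] Its values are nonempty, closed and convex.
\item[(F3)] Each $F(t,\cdot)$ is lower semicontinuous.
\item[(F4)] There is a constant $M_F$ with $\norm y\le M_F$ for all $t$, $x$ and $y\in F(t,x)$.
\end{itemize}
The next conditions are assumed only where they are named.
\begin{itemize}
\item[(S)] The union of the finite-dimensional $A^*$-invariant subspaces of $D(A^*)$ is dense in $X^*$.
\item[(B1)] The range of $B$ is dense in $X$.
\item[(B2)] The space $Y$ is finite-dimensional and $BY\subset D(A^\infty)$.
\item[(R)] At least one of the following holds:
\begin{itemize}
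\item[(R1)] $x_0\in D(A)$, and some control $u_0$ satisfies $-Ax_0-Bu_0(t)\in F(t,x_0)$ a.e.;
\item[(R2)] (B1) holds, and $F$ has a selection $f(t,x)$ that is measurable in $t$ and Lipschitz in $x$, uniformly in $t$.
\end{itemize}
\end{itemize}

\begin{remark}
Condition (S) holds for a self-adjoint $A$ satisfying (T). Condition (R1) holds for every $x_0\in D(A)$ if $B=I$. It holds for every $B$ if $x_0=0$ and $0\in F(t,0)$. Condition (R2) puts no restriction on $x_0$.
\end{remark}

\section{Optimal Control}

Let $Z=C(\Theta,X)$, and identify each $x\in X$ with a constant function. Let $\V_N\subset Z$ be the linear span of the functions
\[
\theta\mapsto\theta^{\alpha k}A^{k-1}y,\qquad y\in D(A^\infty)\cap\overline{BY},\quad k\in\mathbb N,\quad 1\le k\le N .
\]
Define
\[
\Delta_N(x)=\operatorname{dist}_Z(x,\V_N).
\]
For the lower bounds we use families along which $\psi$ increases very little. Put
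\[
J_0(x)=\inf_{\epsilon>0}\ \sup\big\{J(\K,x):\ \K\text{ admissible},\ \Psi(b,a)\le\epsilon\text{ for all }\psi\in\K\big\}.
\]
Clearly $J_0(x)\le\sup_\K J(\K,x)$. We first construct the pulses.

\begin{lemma}\label{pulse}
Let $\K$ be admissible, let $y\in D(A^\infty)\cap\overline{BY}$, and let $n$ be an integer with $1\le n\le N$. For every $\epsilon>0$ and $0<\delta_0<b-a$, there is $u\in C_c^\infty((b-\delta_0,b),Y)$ such that
\[
\sup_{\psi\in\K}\norm{L_\psi u-\psi'(b)^{\alpha n}A^{n-1}y}<\epsilon .
\]
\end{lemma}
\begin{proof}
We have $\alpha(n-1)\le r-1$. If $r=\infty$, replace it by a finite integer with this property. Write $\theta=\psi'(b)$ and $\varphi(s)=\Psi(b,b-s)$.

The functions $\psi^{(r)}$, $\psi\in\K$, are equicontinuous. Thus $\varphi'(s)$ and $\varphi(s)/s$ have Taylor expansions of degree $r-1$, with constant term $\theta$, bounded coefficients and remainder $o(s^{r-1})$, uniformly on $\K$. Both functions are bounded away from zero. Therefore
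\[
\varphi'(s)\varphi(s)^{\alpha k-1}=s^{\alpha k-1}\Big(\sum_{j=0}^{r-1}a_{kj}(\psi)s^j+o(s^{r-1})\Big),\qquad a_{k0}(\psi)=\theta^{\alpha k}.
\]
Combine this with the first $n$ terms of \eqref{taylor}. Since $\alpha+r-1\ge\alpha n$, we obtain
\begin{equation}\label{exp}
\varphi'(s)K_\alpha(\varphi(s))y=\sum_{k=1}^n\sum_{j=0}^{r-1}\frac{a_{kj}(\psi)}{\Gamma(\alpha k)}s^{\alpha k+j-1}A^{k-1}y+o(s^{\alpha n-1}),
\end{equation}
uniformly on $\K$.

If $\alpha k+j=\alpha n$, then $\alpha(n-k)$ is an integer. Since $0\le n-k<d$, this forces $(k,j)=(n,0)$. Distinct powers of $s$ are linearly independent. Hence there is $h\in C_c^\infty(0,1)$, independent of $\psi$, such that
\[
\int_0^1s^{\alpha n-1}h(s)\,ds=\Gamma(\alpha n),\qquad\int_0^1s^{\alpha k+j-1}h(s)\,ds=0
\]
for all the other pairs $(k,j)$ in \eqref{exp}. It follows that
\[
\int_0^\delta\varphi'(s)K_\alpha(\varphi(s))y\ \delta^{-\alpha n}h(s/\delta)\,ds=\theta^{\alpha n}A^{n-1}y+o(1)
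\]
as $\delta\to0$, uniformly on $\K$. Fix $\delta<\delta_0$ so that the error is below $\epsilon/2$. Then take
\[
u(t)=\delta^{-\alpha n}h\big((b-t)/\delta\big)v .
\]
By \eqref{bound}, this control has the required property when $Bv$ is close enough to $y$.
\end{proof}

We now construct the exact relations. Assume (B2) and identify $Y$ and $Y^*$ with $\R^l$. Define linear maps $V_k,\HH(z):Y\to Z$ by
\[
(V_kv)(\theta)=\theta^{\alpha k}A^{k-1}Bv,\qquad(\HH(z)v)(\theta)=H(\theta^\alpha z)Bv .
\]
By \eqref{taylor}, $\HH$ is smooth on $[0,\infty)$, with Taylor series $\sum_{k\ge1}z^kV_k/\Gamma(\alpha k+1)$. In the next lemma, $\Theta$ may be any nonempty compact subset of $(0,\infty)$.

\begin{lemma}\label{comp}
Assume (B2). Suppose that, for finite sums,
\begin{equation}\label{indep}
\sum_{k\le N}V_kv_k=0\quad\Longrightarrow\quad v_k=0\ \text{for all }k .
\end{equation}
Let $\Lambda\in Z^*$ vanish on $\V_N$. Then there are $\Lambda_1,\dots,\Lambda_n\in Z^*$ with the following property. For every $\eta>0$ there are $\sigma>0$ and $\xi_1,\dots,\xi_n\in C^r([0,\sigma])$ such that
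\[
\xi_j(0)=0,\qquad\xi_j'(0)=1,\qquad\xi_j'>0,
\]
and
\begin{equation}\label{key}
\Lambda\HH(\tau^\alpha)=\eta\sum_{j=1}^n\Lambda_j\big[\HH(\xi_j(\tau)^\alpha)-\HH(\tau^\alpha)\big],\qquad0\le\tau\le\sigma .
\end{equation}
\end{lemma}
\begin{proof}
We look for $\xi_j=\tau(1+w_j)^{1/\alpha}$. In each of two cases we reduce \eqref{key} to a system
\begin{equation}\label{ift}
\Phi(y,w)=\eta^{-1}R(y),\qquad w\in\R^n,
\end{equation}
where $y$ is a power of $\tau$. The maps $\Phi$ and $R$ will be smooth near the origin and independent of $\eta$, with
\[
\Phi(y,0)=0,\qquad R(0)=0,\qquad\partial_w\Phi(0,0)\ \text{invertible}.
\]
The implicit function theorem then provides a smooth map $W$ near $(0,0)$ with $\Phi(y,W(y,v))=v$ and $W(y,0)=0$. For each $\eta$, a solution of \eqref{ift} for small $y$ is
\begin{equation}\label{sol}
w(y)=W\big(y,\eta^{-1}R(y)\big).
\end{equation}

\textbf{Case 1: $N=\infty$, or $\alpha N>r-1$.} Take $n=l$ and $y=\tau^\alpha$. Since $V_1$ is injective, the Hahn--Banach theorem gives $\Lambda_j$ such that $\Lambda_jV_1/\Gamma(\alpha+1)$ is the $j$-th unit vector of $\R^l$. Extend $\Lambda\HH$ and $\Lambda_j\HH$ smoothly to negative arguments, and set
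\[
\Phi(y,w)=\frac1y\sum_j\Lambda_j\big[\HH(y(1+w_j))-\HH(y)\big],\qquad R(y)=\frac{\Lambda\HH(y)}y .
\]
These maps are smooth, and $\Phi(0,w)=w$. Since $\Lambda V_k=0$ for $k\le N$, we have $R(y)=O(y^N)$, and hence $w(y)=O(y^N)$. For $N=\infty$ this means that both functions are flat.

If $N<\infty$, then $\xi_j(\tau)-\tau=\tau^{1+\alpha N}g_j(\tau^\alpha)$ with $g_j$ smooth. Its derivative of order $i\le r$ is $O(\tau^{1+\alpha N-i})$, which tends to zero. So $\xi_j$ is of class $C^r$. If $N=\infty$, then $\xi_j$ is smooth by Lemma \ref{flat}(1).

\textbf{Case 2: $N<\infty$ and $\alpha N\le r-1$.} By \eqref{N}, $N=d$, so $p=\alpha d$ is a positive integer. Take $n=dl$ and $y=\tau^p$. Label the indices $j$ by pairs $(k,i)$ with $1\le k\le d$ and $1\le i\le l$. By \eqref{indep}, we can choose $\Lambda_{(k,i)}$ so that, for $1\le k'\le d$,
\[
\frac{\Lambda_{(k,i)}V_{k'}}{\Gamma(\alpha k'+1)}=
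\begin{cases}\text{the $i$-th unit vector},&k'=k,\\0,&k'\ne k.\end{cases}
\]
Lemma \ref{flat}(2) gives smooth $\R^l$-valued functions $f_{jk}$ and $R_k$ with
\[
\Lambda_j\HH(z)=\sum_{k=1}^dz^kf_{jk}(z^d),\qquad\Lambda\HH(z)=\sum_{k=1}^dz^kR_k(z^d).
\]
Here $R_k(0)=0$ and $f_{jk}(0)=\Lambda_jV_k/\Gamma(\alpha k+1)$. Put $R=(R_1,\dots,R_d)$ and $\Phi=(\Phi_1,\dots,\Phi_d)$, where
\[
\Phi_k(y,w)=\sum_j\Big[(1+w_j)^kf_{jk}\big(y(1+w_j)^d\big)-f_{jk}(y)\Big].
\]
Multiplying the $k$-th block of \eqref{ift} by $\tau^{\alpha k}$ and summing over $k$ yields \eqref{key}. The $(k,i)$ component of $\Phi(0,w)$ is $(1+w_{(k,i)})^k-1$, so $\partial_w\Phi(0,0)$ is invertible. Finally,
\[
\xi_j(\tau)=\tau\big(1+w_j(\tau^p)\big)^{1/\alpha}
\]
is smooth because $p$ is an integer.

In both cases $\xi_j(0)=0$ and $\xi_j'(0)=1$. Thus $\xi_j'>0$ on $[0,\sigma]$ for small $\sigma$.
\end{proof}

\begin{theorem}\label{linear}
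Let $x\in X$.
\begin{itemize}
\item[(1)] Every admissible family satisfies $J(\K,x)\le\Delta_N(x)$. This remains true if controls must be smooth and supported in a prescribed interval $(b-\delta,b)$.
\item[(2)] If (B1) holds and $\theta_0<\theta_1$, then $\Delta_N(x)=c_N\norm x$.
\item[(3)] If (B2) holds, and $\theta_0<\theta_1$ or $\dim Y=1$, then
\[
J_0(x)=\sup_\K J(\K,x)=\Delta_N(x).
\]
\item[(4)] If (S) holds and $\theta_0<\theta_1$, then $J_0(x)\ge c_N\norm x$ for every $B$. If also (B1) holds, then $\sup_\K J(\K,x)=c_N\norm x$.
\end{itemize}
\end{theorem}
\begin{proof}
(1) Choose an element of $\V_N$ that almost realizes $\Delta_N(x)$. Apply Lemma \ref{pulse} to each of its finitely many terms, and add the controls.

(2) Since $A$ is invertible, $A^{k-1}D(A^\infty)=D(A^\infty)$, which is dense. So $\Delta_N(x)$ is the distance from $x$ to the $X$-valued polynomials in $\theta^\alpha$ of degree at most $N$ without constant term. The polynomials $(1-P(\theta^\alpha))x$ and Theorem \ref{cheb} give $\Delta_N(x)\le c_N\norm x$. Applying a norming functional of $x$ and the same theorem gives the reverse inequality.

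(3) By (1), it suffices to show that $J_0(x)\ge\Delta_N(x)$. The case $B=0$ is trivial. Otherwise we pass to $Y/\ker B$ and assume that $B$ is injective. If $\theta_0<\theta_1$, then \eqref{indep} holds, because the powers $\theta^{\alpha k}$ are independent and $A$ is injective.

Suppose that $\theta_0=\theta_1$, $Y=\R$, and \eqref{indep} fails. With $g=B1$, some $A^kg$ with $k<N$ is then a combination of the preceding vectors. So $\V_N\subset Z=X$ is a finite-dimensional $A$-invariant subspace. It contains every $L_\psi u$, and the inequality follows. We may therefore assume \eqref{indep}.

If $\Delta_N(x)=0$ there is nothing to prove. Otherwise choose $\Lambda\in Z^*$ of norm one that vanishes on $\V_N$ and satisfies $\Lambda x=\Delta_N(x)$. Fix $\eta>0$ and apply Lemma \ref{comp}. Set
\[
\xi_0(\tau)=\tau,\qquad\chi(s)=\frac{\sigma s}{\sigma+s},\qquad\psi_{\theta,j}(t)=-\theta\,\xi_j(\chi(b-t)).
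\]
Then $\psi_{\theta,j}'>0$ and $\psi_{\theta,j}'(b)=\theta$. So $\K=\{\psi_{\theta,j}:\theta\in\Theta,\ 0\le j\le n\}$ is admissible. By decreasing $\sigma$, we can make $\Psi(b,a)$ as small as we like on $\K$.

For a control $u$, let $\ell_j\in Z$ be the function $\theta\mapsto L_{\psi_{\theta,j}}u$. By \eqref{L},
\[
\ell_j=\int_0^{b-a}\Big[\frac d{ds}\HH\big(\xi_j(\chi(s))^\alpha\big)\Big]u(b-s)\,ds .
\]
Put $\tau=\chi(s)$ in \eqref{key}, differentiate, and integrate against $u(b-s)$. This gives
\begin{equation}\label{relation}
\Lambda\ell_0=\eta\sum_{j=1}^n\Lambda_j(\ell_j-\ell_0)\qquad\text{for every control }u .
\end{equation}
With $e=\max_j\norm{\ell_j-x}_Z$, we conclude that
\[
\Delta_N(x)=\Lambda(x-\ell_0)+\Lambda\ell_0\le\Big(1+2\eta\sum_j\norm{\Lambda_j}\Big)e .
\]
Hence $\Delta_N(x)\le(1+2\eta\sum_j\norm{\Lambda_j})J_0(x)$. The $\Lambda_j$ do not depend on $\eta$, so we may let $\eta\to0$.

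(4) Let $G\subset D(A^*)$ be a finite-dimensional $A^*$-invariant subspace. Let $\pi:X\to G^*$ be the restriction map, which has norm at most one. The operator $A_G=(A^*|_G)^*$ is invertible. We have $\frac d{dt}\pi T(t)y=A_G\pi T(t)y$, so $\pi T(t)=e^{tA_G}\pi$.

Thus $\pi L_\psi u$ is the response of the system $(A_G,I)$ on $G^*$ to the control $\pi Bu$. This system satisfies both (B1) and (B2). Parts (2) and (3), applied to it, give $J_0(x)\ge c_N\norm{\pi x}$. By (S), the supremum of $\norm{\pi x}$ over all $G$ is $\norm x$. The last assertion follows from (1) and (2).
\end{proof}

The kernels used above are nearly constant away from $b$. The next theorem answers Problem II. It shows that the obstruction is also present near any given kernel, for example $\psi(t)=t$.

\begin{theorem}\label{local}
Let $N<\infty$, and let $\psi_*\in C^r([a,b])$ satisfy $\psi_*'>0$. Suppose that $A^*x^*=\mu x^*$ with $\mu<0$, and that $\langle x,x^*\rangle\ne0$. Then every $C^r$ neighbourhood of $\psi_*$ contains a finite set $\K$ of kernels with positive derivative for which the quantity \eqref{J} is positive.
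\end{theorem}
\begin{proof}
Applying $x^*$ reduces the claim to $X=Y=\R$, $A=\mu$, $B=1$ and $x\ne0$. In Lemma \ref{comp}, take for $\Theta$ a set of $N+1$ distinct numbers close to $1$, including $1$. By the Vandermonde determinant, \eqref{indep} holds, and there is $\Lambda$ that vanishes on $\V_N$ with $\Lambda1=1$. We shall obtain \eqref{key} on all of $[0,\tau_*]$, where $\tau_*=\psi_*(b)-\psi_*(a)$, by taking $\eta$ large.

Choose a smooth cutoff $\zeta(y)$ that equals one near $0$ and is supported in a small interval on which $R$ and $W$ are defined. Replace \eqref{sol} by
\[
w(y)=W\big(y,\eta^{-1}\zeta(y)R(y)\big),
\]
extended by zero. For large $\eta$ this defines $\xi_1,\dots,\xi_n$ on $[0,\tau_*]$. They satisfy \eqref{key} with its left side multiplied by $\zeta(y)$. As $\eta\to\infty$, we have $w\to0$ in $C^\infty$, with the same order of vanishing at $0$ as before. The formulas in Cases 1 and 2 then show that $\xi_j\to\mathrm{id}$ in $C^r$.

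The function $\tau\mapsto H(\tau^\alpha)$ has derivative $\tau^{\alpha-1}E_{\alpha,\alpha}(\mu\tau^\alpha)>0$ on $(0,\infty)$. For large $\eta$, we can therefore define one more function by
\[
H(\xi_{n+1}(\tau)^\alpha)=H(\tau^\alpha)+\eta^{-1}(1-\zeta(y))\Lambda\HH(\tau^\alpha).
\]
It is the identity near $0$, and it tends to the identity in $C^\infty([0,\tau_*])$. Let $\Lambda_{n+1}$ be evaluation at $\theta=1$. Now \eqref{key} holds on $[0,\tau_*]$ with $n+1$ terms.

Put $\xi_0=\mathrm{id}$ and consider the kernels
\[
\psi_*(b)-\theta\,\xi_j\big(\psi_*(b)-\psi_*(t)\big),\qquad\theta\in\Theta,\quad0\le j\le n+1 .
\]
They lie in the given neighbourhood and have positive derivative, if first $\Theta$ is chosen close to $1$ and then $\eta$ is chosen large. They satisfy \eqref{relation}, with $n+1$ terms. Hence $|x|=|\Lambda x|\le C\max_j\norm{\ell_j-x}_Z$, with $C$ independent of $u$.
\end{proof}

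\section{Approximate Controllability}

We now return to the inclusion \eqref{incl}.

\begin{theorem}\label{main}
Assume (T), (I) and (F1)--(F4), and let $x_1\in X$.
\begin{itemize}
\item[(1)] We always have $\E(x_0,x_1)\ge J_0(x_1-x_0)$. Under (R), we also have $\E(x_0,x_1)\le\Delta_N(x_1-x_0)$.
\item[(2)] Assume (S) and $\theta_0<\theta_1$. Then, for every $B$,
\[
\E(x_0,x_1)\ge\frac{2\rho^N}{1+\rho^{2N}}\norm{x_1-x_0}.
\]
Equality holds under (B1) and (R).
\item[(3)] Assume (B2) and (R), and let $\theta_0<\theta_1$ or $\dim Y=1$. Then
\[
\E(x_0,x_1)=\inf\ \max_{\theta\in\Theta}\Big\|x_1-x_0-\sum_{k=1}^n\theta^{\alpha k}A^{k-1}Bv_k\Big\|,
\]
where the infimum is over finite $n\le N$ and $v_1,\dots,v_n\in Y$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (2) and (3) follow from (1) and Theorem \ref{linear}. We prove (1) in four steps.

\medskip
\textbf{STEP-I: Solutions exist and can be continued.} Fix $\psi$, a control $u$ and $t_0\in[a,b)$. If $t_0>a$, suppose we are given a mild solution $q^0$, with selection $f^0$, whose control agrees with $u$ on $[a,t_0]$. We find an element of $\mathrm{Sol}(\psi,u)$ whose selection equals $f^0$ on $[a,t_0]$. For $t_0=a$ this proves existence.

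Let $\mathcal B\subset L^1([a,b],X)$ consist of those $f$ with $\norm{f(t)}\le M_F$ a.e.\ and $f=f^0$ on $[a,t_0]$. By \eqref{bound} and H\"older's inequality, $Q_\psi:\mathcal B\to C([a,b],X)$ is continuous.

By (T), $K_\alpha(\tau)$ is compact and norm continuous for $\tau>0$. Since its norm is locally integrable, it is a limit in $L^1$, on bounded intervals, of step functions whose values are compact operators. The Arzel\`a--Ascoli theorem now shows that the convex set $\mathcal C=\overline{Q_\psi\mathcal B}$ is compact.

Put $z(t)=S_\alpha(\Psi(t,a))x_0+(Q_\psi Bu)(t)$. For $y\in\mathcal C$, let
\[
\mathcal N(y)=\{f\in\mathcal B:\ f(t)\in F(t,z(t)+y(t))\ \text{a.e.\ on }(t_0,b)\}.
\]
This set is closed and convex, and it is nonempty by Aumann's theorem. Let $y_k\to y$ and $f\in\mathcal N(y)$. Measurable selection, (F3) and dominated convergence give
\[
\operatorname{dist}_{L^1}(f,\mathcal N(y_k))=\int_{t_0}^b\operatorname{dist}\big(f(t),F(t,z(t)+y_k(t))\big)\,dt\to0 .
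\]
So $\mathcal N$ is lower semicontinuous. As in \cite{KP}, we take a continuous selection $\nu$ by Michael's theorem, and a fixed point $y$ of $Q_\psi\circ\nu$ by Schauder's theorem. Then $q=z+y$ agrees with $q^0$ on $[a,t_0]$ and is the required solution.

\medskip
\textbf{STEP-II: Holding the initial state.} Assume (R), and fix an admissible $\K$ and $\epsilon>0$. We find one control $u_0$ and solutions $q^0_\psi\in\mathrm{Sol}(\psi,u_0)$ such that
\begin{equation}\label{hold}
\norm{q^0_\psi(b)-x_0}\le\epsilon,\qquad\psi\in\K .
\end{equation}
Under (R1), formula \eqref{SH} shows that the constant $x_0$ is a solution for every $\psi$.

Under (R2), let $q^0_\psi$ solve the equation with the Lipschitz nonlinearity $f$ and a control $u_0$ to be chosen. For $\tilde x\in D(A)$, formula \eqref{SH} gives
\begin{align*}
q^0_\psi-\tilde x={}&S_\alpha(\Psi(\cdot,a))(x_0-\tilde x)+Q_\psi\big(A\tilde x+f(\cdot,\tilde x)+Bu_0\big)\\
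&+Q_\psi\big(f(\cdot,q^0_\psi)-f(\cdot,\tilde x)\big).
\end{align*}
By \eqref{bound}, H\"older's inequality and the singular Gronwall inequality \cite[Lemma 7.1.1]{Hen},
\[
\sup_t\norm{q^0_\psi(t)-\tilde x}\le C\Big(\norm{x_0-\tilde x}+\norm{A\tilde x+f(\cdot,\tilde x)+Bu_0}_{L^{2/\alpha}}\Big).
\]
The constant $C$ is independent of $\psi\in\K$, $\tilde x$ and $u_0$. First choose $\tilde x$ close to $x_0$. Then use (B1) to choose a simple function $u_0$ that makes the last norm small. This proves \eqref{hold}.

\medskip
\textbf{STEP-III: The upper bound.} Choose $0<\delta<b-a$ with $2M_FC_\K\delta^\alpha/\alpha\le\epsilon$. Theorem \ref{linear}(1) gives a control $u_1$, supported in $(b-\delta,b)$, such that
\[
\sup_{\psi\in\K}\norm{L_\psi u_1-(x_1-x_0)}\le\Delta_N(x_1-x_0)+\epsilon .
\]
The control $u=u_0+u_1$ does not depend on $\psi$. For each $\psi\in\K$, use STEP-I to continue $q^0_\psi$ from $t_0=b-\delta$ to a solution $q_\psi\in\mathrm{Sol}(\psi,u)$. The selections $f_\psi$ and $f^0_\psi$ agree before $b-\delta$, and
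\[
q_\psi(b)=q^0_\psi(b)+L_\psi u_1+Q_\psi(f_\psi-f^0_\psi)(b).
\]
By \eqref{bound}, the last term has norm at most $\epsilon$. Hence
\[
\norm{q_\psi(b)-x_1}\le\Delta_N(x_1-x_0)+3\epsilon,\qquad\psi\in\K .
\]

\textbf{STEP-IV: The lower bound.} Suppose that $\Psi(b,a)\le\epsilon$. By \eqref{mild}, every control $u$ and every $q\in\mathrm{Sol}(\psi,u)$ satisfy
\[
\norm{q(b)-x_0-L_\psi u}\le\sup_{\tau\le\epsilon}\norm{S_\alpha(\tau)x_0-x_0}+M_F\int_0^\epsilon\norm{K_\alpha(\tau)}\,d\tau .
\]
The right side is independent of $u$, $q$ and $\psi$, and tends to zero with $\epsilon$. The definition of $J_0$ now gives $\E(x_0,x_1)\ge J_0(x_1-x_0)$.
\end{proof}

\begin{corollary}
Assume (T), (I), (F1)--(F4), (S), (B1), (R) and $\theta_0<\theta_1$. The following are equivalent.
\begin{itemize}
\item[(1)] $\E(x_0,x_1)=0$ for every $x_1\in X$.
\item[(2)] $\E(x_0,x_1)=0$ for some $x_1\ne x_0$.
\item[(3)] The order $\alpha$ is irrational and $r=\infty$.
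\end{itemize}
\end{corollary}
\begin{proof}
Formula \eqref{formula} holds, and $c_N=0$ exactly when $N=\infty$.
\end{proof}

\begin{remark}
As in \cite{KP}, a control succeeds if some solution of the inclusion reaches the target. If $F$ is single-valued and Lipschitz, the solution is unique. When $x_0=0$, formula \eqref{mild} does not contain $\beta$, so the same control also serves every type $\beta$. We impose no bound on the size of the controls, and we do not treat $x_0\ne0$ with $\gamma<1$.
\end{remark}

\section{Approximate Controllability Application}

Let $\Omega\subset\R^m$ be a bounded smooth domain and let $\phi\in L^2(\Omega)$. Consider
\begin{equation}\label{pde}
\begin{cases}
{}^HD^{\alpha,\beta;\psi}_{a+}q\in\Delta q+\big[f_1(\cdot,\langle q,\phi\rangle),\,f_2(\cdot,\langle q,\phi\rangle)\big]+Bu,\\
q|_{\partial\Omega}=0,\qquad(I^{1-\gamma;\psi}_{a+}q)(a)=0 .
\end{cases}
\end{equation}
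The functions $f_1\le0\le f_2$ are bounded and Borel on $\Omega\times\R$. In the second variable, $f_1$ is upper semicontinuous and $f_2$ is lower semicontinuous. This nonlocal feedback is modelled on the example in \cite{KP}.

Take $X=L^2(\Omega)$, and let $A$ be the Dirichlet Laplacian, with an orthonormal basis of eigenfunctions $Ae_j=-\lambda_je_j$. Let $F(x)$ consist of the functions lying a.e.\ between $f_1(\cdot,\langle x,\phi\rangle)$ and $f_2(\cdot,\langle x,\phi\rangle)$. Conditions (T), (S), (I), (F2), (F4) and (R1) are immediate.

The graph of $F$ is the zero set of the Borel function
\[
(x,y)\mapsto\int_\Omega\big(f_1(\cdot,\langle x,\phi\rangle)-y\big)_++\big(y-f_2(\cdot,\langle x,\phi\rangle)\big)_+ ,
\]
which gives (F1). Let $x_k\to x$ and $y\in F(x)$. Truncate $y$ between the bounds that define $F(x_k)$. By semicontinuity, the truncations converge to $y$ a.e., and hence in $L^2$. This gives (F3).

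\begin{theorem}
The following hold for \eqref{pde}, for every $\beta\in[0,1]$.
\begin{itemize}
\item[(1)] If $B=I$ and $\theta_0<\theta_1$, then $\E(0,x_1)=c_N\norm{x_1}$.
\item[(2)] Let $\Omega=(0,\pi)$, $r=\infty$ and $\theta_0=\theta_1$. Let $Y=\R$ and $Bv=vg$, where $g=\sum_je^{-\lambda_j}e_j$. Then
\[
\{x_1:\E(0,x_1)=0\}=
\begin{cases}
L^2(0,\pi),&\alpha\text{ irrational},\\
\operatorname{span}\{g,Ag,\dots,A^{d-1}g\},&\alpha\text{ rational}.
\end{cases}
\]
In the rational case, the dimension of this space is the denominator of $\alpha$.
\item[(3)] Let $\alpha<1$, let $\omega\subset\Omega$ be open, and let $B:L^2(\omega)\to L^2(\Omega)$ be extension by zero. Then, for all $r$ and $\Theta$,
\[
\E(0,x_1)\ge\norm{x_1}_{L^2(\Omega\setminus\overline\omega)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (1) is Theorem \ref{main}(2).

For (2), Theorem \ref{main}(3) identifies the set with the closed span of $\{A^kg:0\le k<d\}$. These vectors are independent by the Vandermonde determinant. Suppose that $x$ is orthogonal to all $A^kg$. The series $\sum_j\langle x,e_j\rangle e^{-\lambda_j(1+z)}$ is holomorphic for $\operatorname{Re}z>-1$ and has zero Taylor series at $0$. It therefore vanishes identically, and $x=0$ by uniqueness for Dirichlet series.

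For (3), take $x^*\in C_c^\infty(\Omega\setminus\overline\omega)$ with $\norm{x^*}=1$. By Theorem \ref{main}(1), it suffices to prove that $J_0(x_1)\ge\langle x_1,x^*\rangle$. We construct a relation like \eqref{relation}, using one kernel for each eigenfunction.

\medskip
\textbf{STEP-I: The observed function is flat.} Choose $\zeta$ such that $1-\zeta\in C_c^\infty(\Omega\setminus\overline\omega)$ and $\zeta=0$ near the support of $x^*$. Put
\[
w(z)=\zeta H(z)x^*,\qquad w_j(z)=\langle w(z),e_j\rangle .
\]
Then $w(z)=H(z)x^*$ on $\omega$. By interior elliptic regularity, multiplication by $\zeta$ is bounded on each $D(A^k)$. So $w\in C^\infty([0,1],D(A^k))$ for every $k$. Since $\zeta A^kx^*=0$ for all $k$, formula \eqref{taylor} shows that $w$ is flat.

Fix $\eta>0$ and set $\varepsilon_j=\eta^{-1}j^2w_j$. These functions are flat. Since $\lambda_j\ge cj^{2/m}$, we have
\begin{equation}\label{rapid}
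\norm{\varepsilon_j}_{C^k([0,1])}=O(\lambda_j^{-i})\qquad\text{for all }k,i .
\end{equation}

\textbf{STEP-II: Construction of the kernels.} We have $H(z)e_j=H_j(z)e_j$, where $H_j(0)=0$ and $H_j'(z)=\alpha^{-1}E_{\alpha,\alpha}(-\lambda_jz)$. For $\alpha<1$, the function $E_{\alpha,\alpha}(-s)$ is positive and completely monotone, and $s^2E_{\alpha,\alpha}(-s)\to-1/\Gamma(-\alpha)>0$ as $s\to\infty$ \cite{GKMR}. Hence, on $[0,2]$,
\[
H_j'\ge c\lambda_j^{-2},\qquad|H_j^{(k)}|\le C_k\lambda_j^{k-1}\quad(k\ge1).
\]
So each derivative of $H_j^{-1}$ on $[0,H_j(2)]$ is bounded by a constant times a power of $\lambda_j$.

By \eqref{rapid} and flatness, $|\varepsilon_j(z)|\le C\lambda_j^{-2}z^2$. Therefore $H_j(z)+\varepsilon_j(z)\in[0,H_j(2z)]$ on an interval $[0,z_0]$ independent of $j$. On this interval define
\begin{align*}
Z_j(z)&=H_j^{-1}\big(H_j(z)+\varepsilon_j(z)\big)\\
&=z+\varepsilon_j(z)\int_0^1(H_j^{-1})'\big(H_j(z)+t\varepsilon_j(z)\big)\,dt .
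\end{align*}
The functions $Z_j(z)-z$ are flat, and they tend to zero in $C^\infty$ by \eqref{rapid}.

Put $\xi_j(\tau)=Z_j(\tau^\alpha)^{1/\alpha}$ and $\xi_0=\mathrm{id}$. By Lemma \ref{flat}(1), there is a common interval $[0,\sigma]$ on which the $\xi_j$ are smooth, have positive derivative and converge to $\xi_0$ in $C^\infty$. Also $\xi_j(0)=0$ and $\xi_j'(0)=1$. Set
\[
\chi(s)=\frac{\sigma\theta_0s}{\sigma+\theta_0s},\qquad\psi_j(t)=-\xi_j(\chi(b-t)).
\]
The family $\{\psi_j:j\ge0\}$ is admissible. Decreasing $\sigma$ makes $\Psi(b,a)$ uniformly small on it.

\medskip
\textbf{STEP-III: The relation.} By construction,
\[
w_j(\tau^\alpha)=\eta j^{-2}\big[H_j(\xi_j(\tau)^\alpha)-H_j(\tau^\alpha)\big].
\]
The operator $H(z)$ is self-adjoint, and $Bu$ vanishes outside $\omega$. So \eqref{L} and Parseval's identity give, for every control $u$,
\begin{align*}
\langle L_{\psi_0}u,x^*\rangle&=\int_0^{b-a}\Big\langle Bu(b-s),\frac d{ds}w(\chi(s)^\alpha)\Big\rangle ds\\
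&=\eta\sum_{j\ge1}j^{-2}\langle L_{\psi_j}u-L_{\psi_0}u,e_j\rangle .
\end{align*}
Consequently,
\[
\langle x_1,x^*\rangle\le\Big(1+\frac{\pi^2\eta}3\Big)\sup_j\norm{L_{\psi_j}u-x_1}.
\]
Thus $\langle x_1,x^*\rangle\le(1+\pi^2\eta/3)J_0(x_1)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
Part (2) is the Kalman rank condition, in the infinite-dimensional form of Triggiani \cite{Tri}, cut off at the denominator of the order. Part (3) contrasts with the case of a known kernel, where the linear equation is approximately controllable from any nonempty open set \cite{FY}.
\end{remark}

\end{document}
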